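# Agnostic Active Learning of Arbitrary Lipschitz Models with Nearly Linearly Many Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study active least squares regression for an arbitrary model whose predictions are Lipschitz functions of $d$ parameters. For a single neuron $f(\langle w,x\rangle)$, it is known that $\tilde O(d)$ labels chosen by leverage score sampling give a near-optimal fit under adversarial noise, up to an unavoidable additive term. We prove that this guarantee needs no assumption on the architecture. For every Lipschitz model, $\tilde O(d/\varepsilon^2)$ labels, requested in $O(\log d)$ rounds, give a $(1+\varepsilon)$-approximation with the corresponding additive term. The bound does not depend on the number of data points and is optimal up to logarithmic factors. Unlike for a single neuron, interaction is essential: if all labels are requested at once, the worst-case complexity is $\Theta(d^{3/2}/\varepsilon^2)$. Our main tool is a leverage score for tuples of data points.

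**Keywords:** active learning, leverage scores, nonlinear regression, neural networks, adaptivity

## 1. Introduction

A surrogate model replaces an expensive computation, such as a PDE solve, by a cheap parametric function fitted to a few evaluations. The evaluations dominate the cost, the learner may choose them, and the model is rarely exact. This is the setting of agnostic active regression. For a linear model with $d$ parameters, a $(1+\varepsilon)$-approximation takes $\Theta(d/\varepsilon)$ labels (Chen and Price, 2019).

As a first step toward neural networks, Gajjar et al. (2023a) considered the single index model $f(Xw)$ with an $L$-Lipschitz link $f$. From $\tilde O(d^2)$ labels they obtained loss $O(\mathsf{OPT}+\varepsilon L^2\|Xw^\star\|^2)$ for fixed $\varepsilon$. They also showed that dropping the additive term costs exponentially many labels. Our starting point is Gajjar et al. (2023b), who reduced the count to $\tilde O(d)$ and handled an unknown link with $\tilde O(d^{3/2})$ labels. Gajjar et al. (2024) made the latter bound nearly linear too. Li and Tai (2025) reached the factor $1+\varepsilon$ with $\tilde\Theta(d/\varepsilon^2)$ labels, and In et al. (2026) extended their upper bound to unknown links.

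These results use the fact that each prediction depends on the parameters through one linear functional. Sampling schemes for other nonlinear models exist, but their cost is not controlled by the number of parameters alone. Eigel et al. (2022) and Adcock et al. (2023) use a generalized Christoffel function of the model class, whose total mass can be exponential even for one ReLU. The scores of Rajmohan and Roosta (2025) depend on the unknown parameter and are approximated for particular models.

This leaves the question behind the study of one neuron: can nonlinear models in general be learned from about one label per parameter?

### 1.1 Contribution

We show that they can. Write $F_j(w)$ for the prediction of a model with parameter $w$ on the $j$-th data point.

**Problem 1.** *We are given a set $\Theta\subseteq\mathbb R^d$ containing $0$, a model $F:\Theta\to\mathbb R^n$, and seminorms $N_1,\dots,N_n$ on $\mathbb R^d$ such that*
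$$|F_j(w)-F_j(v)|\le N_j(w-v)\qquad\text{for all } j\in[n],\ w,v\in\Theta. \tag{1}$$
*Put $N(w)^2=\sum_jN_j(w)^2$. How many entries of an arbitrary $y\in\mathbb R^n$ must be queried to minimise $\|F(w)-y\|^2$ up to a factor $1+\varepsilon$ and an additive term $\varepsilon N(w^\star)^2$?*

For a single index model, $N_j(w)=L|\langle x_j,w\rangle|$. The additive term is then exactly $\varepsilon L^2\|Xw^\star\|^2$, as in earlier work.

Our algorithm is built on the following quantity.

**Definition 2** (Leverage score of a tuple)**.** *For $J=(j_1,\dots,j_k)\in[n]^k$, let*
$$\tau(J)=\sup_{N(u)\le1}\ \prod_{t=1}^kN_{j_t}(u)^2 .$$

For $k=1$ this is the sensitivity of Langberg and Schulman (2010), which for a single index model is the usual leverage score. For larger $k$, it measures how strongly one parameter direction can affect $k$ data points at once. We prove:

- With $O(\log d)$ rounds of queries, $\tilde O(d/\varepsilon^2)$ labels solve Problem 1 for every model. This matches the lower bound for a single neuron.
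- With one round, the worst-case complexity is $\Theta(d^{3/2}/\varepsilon^2)$. Thus no label-independent version of leverage score sampling can give the first result.

The closest result is that of Li and Tai (2025), whose least squares theorem is the single index case of our first bound. The closest work on arbitrary seminorms is Jambulapati et al. (2023), which involves no labels. They sparsify the function $\sum_jN_j^2$ to $\tilde O(d)$ terms when $N$ is 2-uniformly smooth, and to $\tilde O(d^{3/2})$ terms in general. Our one-round upper bound adapts their method. The nearly linear bound needs a different one, and assumes neither smoothness of $N$ nor convexity of the loss.

**Organization.** Sections 2 and 3 fix notation and definitions. Section 4 states the results and describes the methods. The appendices contain complete proofs.

## 2. Notation

We write $[n]=\{1,\dots,n\}$ and use $\|\cdot\|$ for the Euclidean norm. The unit ball of $N$ is $\mathcal B=\{u:N(u)\le1\}$. For a probability vector $q$ on $[n]$, we write $q(A)=\sum_{j\in A}q_j$. Logarithms are natural unless a base is shown. The letters $c,C$ and the symbols $\lesssim,O,\Omega$ refer to universal constants. In our bounds, $\tilde O$ hides logarithms of the dimension and the accuracy, but never of $n$.

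## 3. Preliminaries

The loss is $\mathcal L(w)=\|F(w)-y\|^2$. Subtracting $F(0)$ from both $F$ and $y$, we assume $F(0)=0$. The origin can be any reference parameter, such as an initialisation.

### 3.1 Assumption on the model

We call a model satisfying (1) a *Lipschitz model*. Every map that is Lipschitz in the usual sense admits such seminorms, and smaller seminorms give a stronger guarantee. If $\Theta$ is convex and $F$ has bounded gradients, one can take
$$N_j(v)=\sup_{w\in\Theta}|\langle\nabla F_j(w),v\rangle| .$$
If $F_j(w)=g_j(A_jw)$, where $A_j$ is linear and $g_j$ is 1-Lipschitz on a normed space $E_j$, one can take $N_j(v)=\|A_jv\|_{E_j}$. For example, $A_jw$ may be a coefficient field and $g_j$ a stable solver.

### 3.2 Accuracy goal

**Definition 3.** *For $\gamma,\varepsilon\in(0,1]$, a parameter $\hat w\in\Theta$ is $(\gamma,\varepsilon)$-accurate if*
$$\mathcal L(\hat w)\le(1+\gamma)\mathcal L(w)+\varepsilon N(w)^2\qquad\text{for every }w\in\Theta .$$

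For a known 1-Lipschitz link, the case $\gamma=1$ implies the guarantee of Gajjar et al. (2023b). The case $\gamma=\varepsilon$ implies that of Li and Tai (2025).

### 3.3 Sampling in rounds

The vector $y$ is fixed in advance. In each *round*, the learner chooses a batch of indices, using its randomness and the labels seen so far, and receives their labels. It has no prior bound on $\|y\|$, the optimal loss, or $N(w^\star)$. As in Gajjar et al. (2023b), we count labels only. We make no claim about running time.

## 4. Main results

### 4.1 Warm up: The case of one round

**Theorem 4** (One round)**.**

*(a) For every Lipschitz model and $\varepsilon\in(0,1]$, one round of $O(d^{3/2}/\varepsilon^2)$ queries gives an $(\varepsilon,\varepsilon)$-accurate solution with probability at least $0.99$.*

*(b) Let $d\ge400$ and $0<\varepsilon\le1/4000$. There is a Lipschitz model with $\Theta=\mathbb R^d$ for which every one-round algorithm with this guarantee needs $\Omega(d^{3/2}/\varepsilon^2)$ queries. There is also one for which $\Omega(d^{3/2})$ queries are needed even if $y\in F(\Theta)$.*

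The last statement has optimal loss zero, so it applies to every multiplicative approximation factor.

**Proof technique.** The upper bound uses Dudley's inequality with a volume estimate in place of dual Sudakov minoration. For the lower bound, we index the parameters by the points of a finite plane. Each of about $d$ lines stores about $\sqrt d$ bits, and only one line is in use. A one-round learner does not know which, so it must read a constant fraction of all the bits.

### 4.2 The case of several rounds

**Theorem 5** (Main theorem)**.** *For every Lipschitz model and all $\gamma,\varepsilon\in(0,1]$, there is an algorithm that makes*
$$O\!\left(\frac{d}{\gamma\varepsilon}\log^4\frac{2d}{\gamma\varepsilon}\right)$$
*queries and returns a $(\gamma,\varepsilon)$-accurate solution with probability at least $0.99$. If $\gamma\le\varepsilon$, it uses at most $\lceil\log_2d\rceil+1$ rounds.*

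**Near-optimality.** Li and Tai (2025, Theorem 2) show that for small $\varepsilon$, the case $\gamma=\varepsilon$ requires $\Omega(d/\varepsilon^2)$ queries for a single index model with a known 1-Lipschitz link. Up to logarithms, one neuron is therefore as hard as any Lipschitz model with the same number of parameters.

**Proof technique.** The only unknown part of the loss that varies with $w$ is $\langle F(w),y\rangle$. Sampling by $\tau(j)$ estimates it with variance at most $d\,N(w)^2\|y\|^2$, and a union bound over $w$ costs another factor $d$. We remove the first factor by adapting the sampling distribution to $y$.

The scores of all $k$-tuples sum to at most $\binom{d+k-1}{k}$. From this we construct a list of $e^{\tilde O(k)}$ probability vectors such that each profile $(N_j(u)^2)_j$ is essentially dominated by $O(d/k)$ times a member of the list. A suitable mixture of the list reduces the variance factor to $O(d/k)$. Learning that mixture costs $\tilde O(k)$ times the current variance factor. If $k$ doubles in each round, every round costs $\tilde O(k\cdot d/k)=\tilde O(d)$ labels, and the final variance factor is constant.

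Several ingredients have precedents. Barvinok (2014) used symmetric tensor powers to approximate convex bodies. Normalising the tuple scores is the construction of Shtarkov (1987) from universal coding. The list resembles the container argument of Kleitman and Winston (1982), and the mixture is learned by a variant of Soft-Bayes (Orseau et al., 2017). Refining a solution through its residual is familiar in active regression (Musco et al., 2022).

### 4.3 Envelopes and deep networks

The proof uses (1) only to bound the size of the predictions and the covering numbers. These two roles can be separated.

**Theorem 6.** *Let $\Theta$ be any set, $F:\Theta\to\mathbb R^n$ a model, and $\rho:\Theta\to[0,\infty)$ a function that vanishes at some element, denoted $0$. Suppose that:*

1. *There are seminorms $N_j$ on $\mathbb R^d$ such that every $w\in\Theta$ has a $u\in\mathbb R^d$ with $N(u)\le\rho(w)$ and $|F_j(w)|\le N_j(u)$ for all $j$.*
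2. *For all $R>0$ and $\eta\in(0,1]$, the set $\Theta_R=\{\rho\le R\}$ has a subset of size at most $e^{H(\eta)}$ whose image is an $\eta R$-net of $F(\Theta_R)$ in $\|\cdot\|$. Here $H$ is non-increasing.*

*Then the conclusion of Theorem 5 holds, with $\rho$ in place of $N$ in Definition 3, using $O(m(\gamma\varepsilon))$ queries, where*
$$m(a)=\frac{d\log^4(2d/a)+H(c\sqrt a)}{a}.$$

**Corollary 7** (Deep networks)**.** *Let $f$ be 1-Lipschitz with $f(0)=0$, applied entrywise, and let $X$ have rows $x_j$. Consider networks of a fixed shape with $P$ weights,*
$$F_j=W_Df(W_{D-1}\cdots f(W_1x_j)),$$
*where $W_1$ is unrestricted and $\|W_t\|_{\rm op}\le L_t$ for $t\ge2$. Put $L=L_2\cdots L_D$. With $\tilde O(P/(\gamma\varepsilon))$ queries and probability at least $0.99$, one finds a network $\hat W$ in this class such that every network $W$ in the class satisfies*
$$\mathcal L(\hat W)\le(1+\gamma)\mathcal L(W)+\varepsilon L^2\|XW_1^\top\|_F^2 .$$

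Theorems 5 and 6 also cover labels and predictions in a Hilbert space, such as whole PDE solutions, at the same cost. In the proofs, replace absolute values by norms and $F_j(w)y_j$ by an inner product.

## 5. Conclusion

The nearly linear label complexity of one neuron holds for every Lipschitz model, provided the learner may use a few rounds. Without interaction, the exponent of $d$ rises to $3/2$. We do not know whether a constant number of rounds can give a nearly linear bound. It also remains to identify models for which the sampling distributions can be computed efficiently.

## Appendix A. Preliminaries

By the usual volume argument, every subset of a ball of radius $R$ in a $d$-dimensional seminormed space contains an $\eta R$-net of itself of size at most $(3/\eta)^d$. Also, (1) gives $\|F(w)-F(v)\|\le N(w-v)$. Hence a Lipschitz model satisfies the hypotheses of Theorem 6 with $\rho=N$, $u=w$ and $H(\eta)=d\log(3/\eta)$. In particular, **Theorem 6 implies Theorem 5**.

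In the setting of Theorem 6, call $\hat G:\Theta\to\mathbb R$ a *$(\gamma,\varepsilon)$-estimate for $y$* if $|\hat G|$ is bounded by some finite multiple of $\rho$, and
$$|\hat G(w)-\langle F(w),y\rangle|\le\gamma\|y\|^2+\varepsilon\rho(w)^2\qquad\text{for all }w\in\Theta .$$

When constructing estimates, we may delete indices with $N_j\equiv0$. This preserves $\langle F(w),y\rangle$ and cannot increase $\|y\|$. If no index remains, $\hat G=0$ is exact. We may also pass to the quotient by the subspace $\{N=0\}$, since every $N_j$, and every Lipschitz model, is constant on its cosets. So we assume that $N$ is a norm and that no $N_j$ vanishes identically. All tuple scores are then positive, because finitely many proper subspaces cannot cover $\mathbb R^d$.

**Lemma 8** (Sum of the tuple scores)**.** *For every $k\ge1$,*
$$\sum_{J\in[n]^k}\tau(J)\le\binom{d+k-1}{k}.$$
*In particular, $\sum_j\tau(j)\le d$, and for $k\le d$ the sum is at most $(6d/k)^k$.*

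**Proof.** Let $u_J\in\mathcal B$ attain $\tau(J)$. By the Hahn–Banach theorem, for each $t\le k$ there is a linear functional $\phi_{J,t}$ with $|\phi_{J,t}|\le N_{j_t}$ and $\phi_{J,t}(u_J)=N_{j_t}(u_J)$. Their product is a homogeneous polynomial of degree $k$, so
$$\prod_{t}\phi_{J,t}(u)=\langle a_J,\nu(u)\rangle ,$$
where $\nu(u)$ lists the $\binom{d+k-1}{k}$ monomials of degree $k$. Let $A$ be the matrix with rows $a_J$. For $u\in\mathcal B$,
$$\|A\nu(u)\|^2\le\sum_J\prod_tN_{j_t}(u)^2=N(u)^{2k}\le1 .$$
Therefore
$$\tau(J)=\langle a_J,\nu(u_J)\rangle^2\le\sup_{\|Az\|\le1}\langle a_J,z\rangle^2 .$$
The right side is the ordinary leverage score of row $J$ of $A$, and these scores sum to $\operatorname{rank}A$. Finally, $\binom{d+k-1}{k}\le(2ed/k)^k$ for $k\le d$. ∎

Put $\mathsf{OPT}(\lambda)=\inf_w\{\mathcal L(w)+\lambda\rho(w)^2\}$. Since $\|F(w)\|\le\rho(w)$,
$$\mathcal L(0)=\|y\|^2\le2\,\mathsf{OPT}(1). \tag{2}$$

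**Lemma 9** (From estimates to regression)**.** *Given $v\in\Theta$ and a $(\gamma/4,\varepsilon/8)$-estimate $\hat G$ for $y-F(v)$, one can choose $\hat w\in\Theta$, without further queries, so that*
$$\mathcal L(\hat w)\le\mathsf{OPT}(\varepsilon)+\gamma\mathcal L(v).$$

**Proof.** Let $\hat{\mathcal L}(w)=\|F(w)-F(v)\|^2-2\hat G(w)$. Expanding the square shows that, for a number $c_0$ independent of $w$,
$$|\hat{\mathcal L}(w)+c_0-\mathcal L(w)|\le\tfrac\gamma2\mathcal L(v)+\tfrac\varepsilon4\rho(w)^2. \tag{3}$$
Choose $\hat w$ with
$$\hat{\mathcal L}(\hat w)+\tfrac\varepsilon4\rho(\hat w)^2\le I:=\inf_w\{\hat{\mathcal L}(w)+\tfrac\varepsilon2\rho(w)^2\}.$$
Applying (3) at $\hat w$ and at any $w$ gives $\mathcal L(\hat w)\le\mathcal L(w)+\frac34\varepsilon\rho(w)^2+\gamma\mathcal L(v)$.

To see that $\hat w$ exists, let $I'=\inf(\hat{\mathcal L}+\frac\varepsilon4\rho^2)$, which is finite by (3). Existence is clear if $I'<I$. If $I'=I$, then $\rho\to0$ along any minimising sequence for $I$. Along it $F\to0$ and $\hat G\to0$, so $I=\hat{\mathcal L}(0)$ and $\hat w=0$ qualifies. ∎

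## Appendix B. Proof of Theorem 4

### B.1 The upper bound

Let $Z$ be uniform on $\mathcal B$, and set
$$q_j=\frac12\,\frac{\tau(j)}{\sum_i\tau(i)}+\frac12\,\frac{\mathbb E N_j(Z)^2}{\mathbb E N(Z)^2}.$$
The second distribution is that of Jambulapati et al. (2023). We have $q_j\ge\tau(j)/(2d)$ by Lemma 8, and $q_j\ge\mathbb EN_j(Z)^2/2$. Draw $j_1,\dots,j_m$ independently from $q$, and put
$$\hat G(w)=\frac1m\sum_{i=1}^m\frac{F_{j_i}(w)y_{j_i}}{q_{j_i}}.$$
We may assume $y\ne0$. We claim that for each $R>0$,
$$\mathbb E\sup_{w\in\Theta_R}|\hat G(w)-\langle F(w),y\rangle|\lesssim\frac{d^{3/4}}{\sqrt m}R\|y\|. \tag{4}$$

By symmetrization, it suffices to bound the supremum of the sum defining $\hat G$ with independent random signs inserted. Condition on the indices and define
$$\Psi(v)^2=\frac1m\sum_i\frac{N_{j_i}(v)^2y_{j_i}^2}{q_{j_i}^2},\qquad Y^2=\frac1m\sum_i\frac{y_{j_i}^2}{q_{j_i}}.$$
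The signed process vanishes at $0$. By (1), its increments are subgaussian for the pseudometric $\Psi(w-v)/\sqrt m$. Dudley's inequality (Vershynin, 2018, Section 8.1) bounds its expected absolute supremum by $C\int_0^\infty\sqrt{\log\mathcal N(s)}\,ds$, where $\mathcal N(s)$ is the covering number of $\Theta_R$ at radius $s$ in this pseudometric.

The two lower bounds on $q_j$ give $\Psi\le\sqrt{2d}\,Y$ on $\mathcal B$ and $\mathbb E_Z\Psi(Z)^2\le2Y^2$. By Markov's inequality, $\mathcal K=\mathcal B\cap\{\Psi\le2Y\}$ has at least half the volume of $\mathcal B$.

Consider points of $\mathcal B$ at pairwise $\Psi$-distance greater than $4tY$. The translates of $t\mathcal K$ by these points are disjoint and lie in $(1+t)\mathcal B$. There are thus at most $2(1+1/t)^d$ such points, and at most one if $t\ge\sqrt d$. After scaling by $R$, Dudley's bound is
$$\lesssim\frac{RY}{\sqrt m}\int_0^{\sqrt d}\sqrt{1+d/t}\,dt\le\frac{3d^{3/4}RY}{\sqrt m}.$$
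Since $\mathbb EY^2=\|y\|^2$, this proves (4).

Apply (4) with $R=2^s\|y\|$ for $s=0,1,\dots$ and sum over the resulting shells:
$$\mathbb E\sup_{w\in\Theta}\frac{|\hat G(w)-\langle F(w),y\rangle|}{\|y\|^2+N(w)^2}\lesssim\frac{d^{3/4}}{\sqrt m}\sum_{s\ge0}\frac{2^s}{4^{s-1}}\lesssim\frac{d^{3/4}}{\sqrt m}.$$
For $m\ge Cd^{3/2}/\varepsilon^2$, Markov's inequality makes $\hat G$ an $(\varepsilon/16,\varepsilon/16)$-estimate with probability at least $0.99$. Lemma 9 with $v=0$, together with (2), gives
$$\mathcal L(\hat w)\le\mathsf{OPT}(\varepsilon/2)+\tfrac\varepsilon2\mathsf{OPT}(1).$$
Hence $\hat w$ is $(\varepsilon,\varepsilon)$-accurate. ∎

### B.2 The lower bound

**The model.** Choose a prime $p\in[\sqrt d/2,\sqrt d]$. Identify $p^2$ of the coordinates with $\mathbb F_p^2$ and ignore the rest. For each of the $p^2$ non-vertical lines $\ell$, let $w_\ell\in\mathbb R^p$ be the restriction of $w$ to $\ell$.

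Put $K=\lfloor p/8\rfloor$. By Hoeffding's inequality, a Hamming ball of radius $p/4$ contains at most an $e^{-p/8}$ fraction of $\{\pm1\}^p$. Greedy selection therefore gives words $a_\sigma\in\{\pm1\}^p$, indexed by $\sigma\in\{\pm1\}^K$, at pairwise $\ell_1$-distance greater than $p/2$. Define
$$g_{\ell,\sigma}(w)=\max\{0,\ 1-\tfrac4p\|w_\ell-a_\sigma\|_1\}.$$
For fixed $\ell$ and $w$, at most one of these numbers is nonzero.

Fix an integer $M\ge1$. Each line $\ell$ has a block of data points, consisting of $(\ell,k,i)$ for $k\in[K]$, $i\in[M]$, and one further point $(\ell,0)$. Set
$$F_{\ell,k,i}=\sum_\sigma\sigma_k\,g_{\ell,\sigma},\qquad F_{\ell,0}=\sqrt{KM}\sum_\sigma g_{\ell,\sigma}.$$
Then $F(0)=0$. At any two parameters, at most two terms of each sum are nonzero. So (1) holds with
$$N_{\ell,k,i}(v)=\tfrac8p\|v_\ell\|_1,\qquad N_{\ell,0}(v)=\sqrt{KM}\,\tfrac8p\|v_\ell\|_1 .$$

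Draw $\ell$ and $\sigma$ uniformly. Let $w^\star$ equal $a_\sigma$ on $\ell$ and zero elsewhere. Every other line meets $\ell$ in at most one point. Thus $F(w^\star)$ vanishes outside block $\ell$, and
$$N(w^\star)^2\le2KM\cdot\frac{64}{p^2}(p^2+p^2)=256KM .$$

Given an output $\hat w$, let $\hat\sigma$ maximise $g_{\ell,\hat\sigma}(\hat w)$, with ties broken by a fixed rule, and let $t\in[0,1]$ be the maximum. The predictions on block $\ell$ are $t\hat\sigma_k$ and $t\sqrt{KM}$. Let $\phi$ be the fraction of indices $k$ with $\hat\sigma_k\ne\sigma_k$. In a one-round algorithm, the set of at most $m$ queries is independent of $(\ell,\sigma)$.

**Exact labels.** Take $M=1$ and $y=F(w^\star)$. Each wrong sign costs at least $1$, so accuracy implies $\phi\le256\varepsilon<0.07$. Allowing for failure, $\mathbb E\phi<0.1$. An unqueried sign is wrong with probability $1/2$, so
$$\mathbb E\phi\ge\tfrac12\big(1-m/(p^2K)\big).$$
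Hence $m\ge0.8p^2K=\Omega(d^{3/2})$.

**Noisy labels.** Put $\beta=2000\varepsilon\le1/2$. Outside block $\ell$, all labels are zero. Inside it, let $y_{\ell,0}=3\sqrt{KM}$, and let the $y_{\ell,k,i}$ be independent signs with mean $\beta\sigma_k$. Write $S_k=\sum_iy_{\ell,k,i}$. Choose $M$ so large that, with probability at least $0.99$, we have $\sigma_kS_k\ge\beta M/2$ for all $k$.

The loss of $\hat w$ on block $\ell$ is
$$KM\big(1+t^2+(3-t)^2\big)-2t\sum_k\hat\sigma_kS_k .$$
This is non-increasing in $t\in[0,1]$, because $|S_k|\le M$. Consequently
$$\mathcal L(\hat w)\ge6KM-2\sum_k\hat\sigma_kS_k,\qquad\mathcal L(w^\star)=6KM-2\sum_k\sigma_kS_k\le8KM .$$
With probability at least $0.98$, the bounds on $S_k$ hold and $\hat w$ is accurate. In that case
$$2\beta KM\phi\le\mathcal L(\hat w)-\mathcal L(w^\star)\le264\,\varepsilon KM,$$
so $\phi<0.07$. Again $\mathbb E\phi<0.1$.

Now fix the algorithm's randomness, and let $m_{\ell,k}$ count its queries of the form $(\ell,k,\cdot)$. The relative entropy between signs with means $\beta$ and $-\beta$ is $\beta\log\frac{1+\beta}{1-\beta}\le4\beta^2$. Given $\ell$, all other labels are independent of $\sigma_k$ and of these $m_{\ell,k}$ labels. Pinsker's inequality gives
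$$\Pr(\hat\sigma_k\ne\sigma_k\mid\ell)\ge\tfrac12\big(1-\beta\sqrt{2m_{\ell,k}}\big).$$
Averaging and using concavity, $\mathbb E\phi\ge\frac12\big(1-\beta\sqrt{2m/(p^2K)}\big)$. Therefore $m=\Omega(p^2K/\beta^2)=\Omega(d^{3/2}/\varepsilon^2)$. ∎

## Appendix C. Proof of Theorems 5 and 6

The main step is the following adaptive substitute for a nonlinear subspace embedding.

**Lemma 10.** *In the setting of Theorem 6, let $\gamma,\varepsilon\in(0,1]$ and $\delta\in(0,1/2)$. For any $y$, one can compute a $(\gamma,\varepsilon)$-estimate with probability at least $1-\delta$, using $O(m(\gamma\varepsilon)\log(1/\delta))$ queries in at most $\lceil\log_2d\rceil+1$ rounds.*

**Proof of Theorem 6.** An entry of a residual $y-F(v)$ costs one label, so Lemma 10 supplies the estimates needed in Lemma 9. Put $S=\max\{0,\lceil\log_2(\gamma/\varepsilon)\rceil\}$ and $w_0=0$.

For $s=1,\dots,S$, obtain $w_s$ from Lemma 9 with $v=w_{s-1}$ and parameters $(1/4,2^{-s})$. Allow failure probability $2^{s-S}/400$ at stage $s$. By (2) and induction,
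$$\mathcal L(w_s)\le\mathsf{OPT}(2^{-s})+\tfrac12\mathsf{OPT}(2^{1-s})\le2\,\mathsf{OPT}(2^{-s}).$$
Apply Lemma 9 once more, with $v=w_S$, parameters $(\gamma/4,\varepsilon/2)$ and failure probability $1/200$. Since $2^{-S}\le\varepsilon/\gamma$, every $w$ satisfies
$$\mathcal L(\hat w)\le\mathsf{OPT}(\varepsilon/2)+\tfrac\gamma2\mathsf{OPT}(\varepsilon/\gamma)\le(1+\gamma)\mathcal L(w)+\varepsilon\rho(w)^2 .$$
The total failure probability is at most $0.01$.

In every call to Lemma 10, the product of the two accuracy parameters is at least $\gamma\varepsilon/256$. Decrease the constant $c$ accordingly, and put $\Lambda=\gamma\varepsilon\,m(\gamma\varepsilon)$. Stage $s$ costs $O(2^s(S-s+1)\Lambda)$ queries. These costs sum to $O(2^S\Lambda)=O(\Lambda/\varepsilon)$, and the last call costs $O(\Lambda/(\gamma\varepsilon))$. If $\gamma\le\varepsilon$, then $S=0$ and there is only one call. ∎

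It remains to prove Lemma 10. In the next two subsections, $U\subseteq\mathcal B$ is a nonempty finite set, $q$ is a positive probability vector, and $T\ge1$ and $1\le k\le d$ are integers. Put
$$\lambda=6d/k,\qquad b=\lceil T\log(2|U|)\rceil+2,\qquad\kappa=k\log b\ge1 .$$

### C.1 A short list of sampling distributions

**Lemma 11.** *There is a list $\mathcal P$ of at most $e^\kappa$ positive probability vectors, computable without queries, such that every $u\in U$ has a $p\in\mathcal P$ with*
$$q\{j:N_j(u)^2>\lambda p_j\}\le1/T .$$

**Proof.** Let $Q$ be the distribution on $[n]^k$ proportional to $\tau$. Lemma 8 gives $\tau(J)\le\lambda^kQ(J)$. For a sequence $I$ of length less than $k$, let $p^I$ be the conditional law under $Q$ of the next index, given the prefix $I$. Put
$$E(u,I)=\{j:N_j(u)^2>\lambda p^I_j\}.$$

For each $I$, there is a set $K_I$ of at most $b$ indices that meets every set $E(u,I)$, $u\in U$, of $q$-mass greater than $1/T$. Indeed, $b$ independent draws from $q$ fail to do so with probability at most $|U|e^{-b/T}<1$.

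Grow a tree from the empty sequence by extending each $I$ by the elements of $K_I$. Let $\mathcal P$ consist of the vectors $p^I$ at its nodes of depth less than $k$. There are at most $1+b+\dots+b^{k-1}\le e^\kappa$ of them.

Suppose that none works for some $u\in U$. Then at each such node $I$, we can extend by an index in $K_I\cap E(u,I)$. After $k$ steps from the root we reach a tuple $J$ with
$$\tau(J)\ge\prod_tN_{j_t}(u)^2>\lambda^k\prod_tp^{(j_1,\dots,j_{t-1})}_{j_t}=\lambda^kQ(J),$$
a contradiction. ∎

### C.2 One round of queries

Write $z_j(u)=|y_j|N_j(u)$.

**Lemma 12.** *From the labels of $2T$ independent draws from $q$, one can compute a positive probability vector $q'$ for which there are random sets $A_u\subseteq[n]$, $u\in U$, satisfying*
$$\mathbb E\max_{u\in U}q(A_u)\le\frac{14\kappa}{T},\qquad \mathbb E\max_{u\in U}\Big(\sum_{j\notin A_u}\frac{z_j(u)^2}{q'_j}\Big)^{1/2}\le12\sqrt{\frac dk}\,\|y\| .$$

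The sets $A_u$ are determined by $y$ and the draws. They are used only in the analysis.

**Proof.** Call the draws $i_1,\dots,i_T,j_1,\dots,j_T$. The first half sets the scale of the labels. With the convention $0/0=0$, define
$$\omega_j=\frac{y_j^2}{q_j},\qquad W=\sum_{t=1}^T\omega_{i_t},\qquad\beta_j=\frac{\kappa\,\omega_j}{\omega_j+W}.$$
The $T+1$ numbers $\omega_{j_t},\omega_{i_1},\dots,\omega_{i_T}$ are exchangeable, and at most one of them exceeds the sum of the others. Hence
$$\mathbb EW=T\|y\|^2,\qquad\mathbb E\beta_{j_t}\le\frac\kappa{T+1},\qquad\mathbb E\,q\{j:\omega_j>W\}\le\frac1{T+1}. \tag{5}$$

*The update.* The second half learns a mixture of the list $\mathcal P$ from Lemma 11. Let $\pi_1$ be uniform on $\mathcal P$. For $t=1,\dots,T$, set
$$s^t=\sum_{p\in\mathcal P}\pi_t(p)\,p,\qquad \xi_t(p,j)=\frac{\beta_jp_j}{\beta_jp_j+s^t_j},\qquad\pi_{t+1}(p)\propto\pi_t(p)\big(1+\xi_t(p,j_t)\big).$$
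Output $q'=\frac1T\sum_ts^t$. This computation uses only the queried labels.

*Analysis of the update.* Since $\xi_t(p,j)\le\beta_jp_j/s^t_j$, the normalising constant at step $t$ is at most $1+\beta_{j_t}$. As $\pi_1(p)\ge e^{-\kappa}$ and $\pi_{T+1}(p)\le1$, every $p$ satisfies
$$\sum_t\log\big(1+\xi_t(p,j_t)\big)\le\kappa+\sum_t\beta_{j_t}. \tag{6}$$

Let $\mu_t(p)=\sum_jq_j\xi_t(p,j)$. For $x\in[0,1]$ we have $1/(1+x)\le1-x/2$. So, conditionally on all earlier draws, the expectation of $1/(1+\xi_t(p,j_t))$ is at most $e^{-\mu_t(p)/2}$. It follows that
$$\Gamma(p)=\sum_t\Big[\tfrac12\mu_t(p)-\log\big(1+\xi_t(p,j_t)\big)\Big]$$
satisfies $\mathbb Ee^{\Gamma(p)}\le1$. By Jensen's inequality, $\mathbb E\max_p\Gamma(p)\le\log|\mathcal P|\le\kappa$. Together with (5) and (6), this gives $\mathbb E\max_p\sum_t\mu_t(p)\le6\kappa$.

For $a\ge0$, the function $s\mapsto a/(a+s)$ is convex on $s>0$. Therefore
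$$\Phi:=\max_{p\in\mathcal P}\sum_jq_j\frac{\beta_jp_j}{\beta_jp_j+q'_j}\qquad\text{satisfies}\qquad\mathbb E\Phi\le\frac{6\kappa}T. \tag{7}$$

*The exceptional sets.* For $u\in U$, take its vector $p$ from Lemma 11 and put
$$A_u=\{j:N_j(u)^2>\lambda p_j\}\cup\{j:\omega_j>W\}\cup\{j:\beta_jp_j>q'_j\}.$$
The first set has $q$-mass at most $1/T$, and the third at most $2\Phi$. By (5) and (7),
$$\mathbb E\max_uq(A_u)\le(2+12\kappa)/T\le14\kappa/T .$$

If $W>0$ and $j\notin A_u$, then $\beta_j\ge\kappa\omega_j/(2W)$, and so
$$q_j\frac{\beta_jp_j}{\beta_jp_j+q'_j}\ge\frac{q_j\beta_jp_j}{2q'_j}\ge\frac{\kappa}{4\lambda W}\cdot\frac{z_j(u)^2}{q'_j}.$$
Summing gives $\sum_{j\notin A_u}z_j(u)^2/q'_j\le4\lambda W\Phi/\kappa$. This also holds if $W=0$, since then $y$ vanishes outside $A_u$. By Cauchy–Schwarz, (5) and (7),
$$\mathbb E\sqrt{4\lambda W\Phi/\kappa}\le\sqrt{(4\lambda/\kappa)\,\mathbb EW\,\mathbb E\Phi}\le\sqrt{24\lambda}\,\|y\|=12\sqrt{d/k}\,\|y\| .\qquad∎$$

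### C.3 Iterating the rounds

Fix $\eta\in(0,1]$. For a positive probability vector $q$, define a norm on $\mathbb R^n$ by
$$\|z\|_{[q]}=\inf_{z=z'+z''}\Big\{\|z'\|_1+\eta\Big(\sum_j\frac{(z''_j)^2}{q_j}\Big)^{1/2}\Big\}.$$
It is at most $\|z\|_1$, and it is monotone in the absolute values of the coordinates.

This norm controls importance sampling. Let $\bar z$ be the average of $z_j/q_j$ over $\lceil\eta^{-2}\rceil$ independent draws $j\sim q$. Bounding the contribution of $z'$ by the triangle inequality, and that of $z''$ by its standard deviation, gives
$$\mathbb E\Big|\bar z-\sum_jz_j\Big|\le2\|z\|_{[q]}. \tag{8}$$

**Lemma 13.** *With $O(d\eta^{-2}\log^4(2d/\eta))$ queries in $\lceil\log_2d\rceil$ rounds, one can compute a positive probability vector $q$ such that*
$$\mathbb E\sup_{u\in\mathcal B}\|z(u)\|_{[q]}\le14\,\eta\|y\| .$$

**Proof.** Let $U\subseteq\mathcal B$ be an $\eta$-net in the norm $N$, of size at most $(3/\eta)^d$. Put $h=\lceil\log_2d\rceil$ and $k_r=\min\{2^r,d\}$. Take
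$$T=\lceil C(h+1)^2d\,\eta^{-2}\log(2d/\eta)\rceil .$$
For large enough $C$, this gives $64h\sqrt{d\log b/T}\le\eta$.

Start from $q^0_j\propto\tau(j)$ and $A^0_u=\emptyset$. For $r=1,\dots,h$, apply Lemma 12 to $q^{r-1}$ with $k=k_r$ and fresh draws. This gives $q^r$ and sets $A_u^r$, at a total cost of $2hT$ queries. Write
$$\alpha_r=\max_{u\in U}q^{r-1}(A^r_u),\qquad V_r=\max_{u\in U}\Big(\sum_{j\notin A^r_u}\frac{z_j(u)^2}{q^r_j}\Big)^{1/2}.$$
Lemma 8 gives $V_0\le\sqrt d\,\|y\|$. So $\mathbb EV_r\le12\sqrt{d/k_r}\,\|y\|$ for every $r\ge0$.

The set discarded in round $r$ is small under $q^{r-1}$, and the previous round controls the variance under that same distribution. By Cauchy–Schwarz,
$$\sum_{j\in A_u^r\setminus A_u^{r-1}}z_j(u)\le\sqrt{\alpha_r}\,V_{r-1}.$$
The variable $V_{r-1}$ is determined before round $r$. Conditioning on the earlier rounds and using $k_r\le2k_{r-1}$,
$$\mathbb E\big[\sqrt{\alpha_r}\,V_{r-1}\big]\le\sqrt{\frac{14k_r\log b}{T}}\cdot12\sqrt{\frac d{k_{r-1}}}\,\|y\|\le64\sqrt{\frac{d\log b}T}\,\|y\| .$$

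Let $q=q^h$, and split $z(u)$ into its parts on and off $A_u^h$. Since $A^h_u\subseteq\bigcup_r(A_u^r\setminus A_u^{r-1})$ and $k_h=d$,
$$\mathbb E\max_{u\in U}\|z(u)\|_{[q]}\le\sum_{r=1}^h\mathbb E\big[\sqrt{\alpha_r}V_{r-1}\big]+\eta\,\mathbb EV_h\le13\,\eta\|y\| .$$
Finally, $\|z(u)-z(u')\|_1\le\sum_j|y_j|N_j(u-u')\le\|y\|N(u-u')$. Passing from $U$ to $\mathcal B$ therefore adds at most $\eta\|y\|$. ∎

### C.4 Proof of Lemma 10

Put $\eta=10^{-6}\sqrt{\gamma\varepsilon}$ and obtain $q$ from Lemma 13. By Markov's inequality and hypothesis 1 of Theorem 6, with probability at least $0.9$,
$$\big\|(F_j(w)y_j)_j\big\|_{[q]}\le140\,\eta\rho(w)\|y\|\qquad\text{for all }w\in\Theta. \tag{9}$$
Condition on such a $q$.

Let $B$ be the least odd integer that is at least $H(\eta)+2$. In one more round, draw $B$ independent groups of $\lceil\eta^{-2}\rceil$ indices from $q$. Let $\tilde G(w)$ be the median of the $B$ group averages of $F_j(w)y_j/q_j$. If $y=0$ this is exact, so assume $y\neq0$.

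For each $R\in\{2^s:s\in\mathbb Z\}$, let $\mathcal M_R\subseteq\Theta_R$ be the net from hypothesis 2. Put
$$x_R=\frac{R}{\|y\|}\sqrt{\frac\varepsilon\gamma},\qquad\zeta_R=\min\{x_R,x_R^{-1}\},\qquad t_R=\frac{\gamma\|y\|^2+\varepsilon R^2}{8}=\frac{\sqrt{\gamma\varepsilon}\,R\|y\|}{8}\,(x_R+x_R^{-1}).$$
Fix $w\in\mathcal M_R$. By (8), (9) and Markov's inequality, a group average differs from $\langle F(w),y\rangle$ by more than $t_R$ with probability at most
$$280\,\eta R\|y\|/t_R\le\zeta_R/400 .$$
The median does so with probability at most $2^B(\zeta_R/400)^{B/2}\le10^{-B}\zeta_R$. Since $\sum_R\zeta_R\le4$, a union bound over all $R$ and all $w\in\mathcal M_R$ has total failure probability at most $4e^{H(\eta)}10^{-B}<0.1$.

Now define $\hat G$ on all of $\Theta$. If $\rho(w)=0$, then $F(w)=0$, and we put $\hat G(w)=0$. Otherwise, take the power of two $R$ with $R/2<\rho(w)\le R$. Choose $w'\in\mathcal M_R$ with $\|F(w)-F(w')\|\le\eta R$, and put $\hat G(w)=\tilde G(w')$. Outside the failure event,
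$$|\hat G(w)-\langle F(w),y\rangle|\le t_R+\eta R\|y\|\le2t_R\le\gamma\|y\|^2+\varepsilon\rho(w)^2 .$$
Moreover, $|\hat G(w)|\le2\rho(w)\max_j|y_j|/q_j$.

Thus $\hat G$ is a $(\gamma,\varepsilon)$-estimate with probability at least $0.8$, at a cost of $O(m(\gamma\varepsilon))$ queries. Run an odd number $O(\log(1/\delta))$ of independent copies in parallel, and take their pointwise median. With probability at least $1-\delta$, most of the copies are $(\gamma,\varepsilon)$-estimates, and then so is the median. ∎

### C.5 Proof of Corollary 7

Apply Theorem 6 with $u=W_1$, $N_j(W_1)=L\|W_1x_j\|$ and $\rho(W)=N(W_1)=L\|XW_1^\top\|_F$. Hypothesis 1 holds with $d\le P$, because $\|f(v)\|\le\|v\|$.

Among networks with $\rho\le R$, replacing $W_1$ by $W_1'$ changes the prediction vector by at most $N(W_1-W_1')$. For $t\ge2$, replacing $W_t$ by $W_t'$ changes it by at most $R\|W_t-W_t'\|_{\rm op}/L_t$. Take an $(\eta R/D)$-net of $\{N\le R\}$ for the first layer, and an $(\eta L_t/D)$-net of the operator norm ball for each later layer. Their product verifies hypothesis 2 with $H(\eta)=P\log(3D/\eta)$. Since $D\le P$, the number of queries is $O\big(\frac{P}{\gamma\varepsilon}\log^4\frac{2P}{\gamma\varepsilon}\big)$. ∎
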